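# Minimax Discrimination of Line Faults from Load Steps in DC Microgrids: A Cube-Root Law up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a power line fault in a DC microgrid can become while remaining statistically indistinguishable from a sequence of constant-power load steps. We consider a known, locally stable microgrid with Gaussian process noise of small amplitude $\sigma$, whose units measure their states exactly and share them. Either the loads make small piecewise-constant excursions with a sufficiently long dwell time, or they stay constant while arbitrary series faults act on the lines. For horizons $H$ up to order $\sigma^{-2}/\log(1/\sigma)$, we prove that the smallest event amplitude at which the two cases can be told apart is
$$\min\{\sigma^{1/2}H^{1/4},\ \sigma^{1/3}\},$$
up to a factor of order $\log^{1/4}(1/\sigma)$. A slowly developing fault can therefore hide far above the noise level, but the benefit of slowness saturates. The lower bound holds for every diagnosis method. The upper bound comes from a sequential test that needs neither a probing signal nor a model of the fault. It rests on a self-excitation inequality: load steps create a current imbalance that no line fault can reproduce and that is at least quadratic in their cumulative size. We also quantify the benefit of a small random probing signal, which can remove the logarithmic gap.

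## 1. Introduction

The protection system of a DC microgrid must react to line faults and ignore changes in demand. When line currents are not measured, both appear to a distributed generation (DG) unit as an unexplained current at its bus. Their only local difference is that the current of a constant-power load varies with the voltage, and the controller is designed to keep that voltage constant. A fault that develops gradually may therefore be mistaken for a series of harmless load changes. It is important to know how far such a fault can develop before the mistake becomes avoidable.

### 1.1. Literature Review

Dong, Sadabadi, Mattsson and Teixeira [1] formulated this discrimination problem for piecewise-constant power loads and unrestricted line faults. Each of their units fits a constant load over a sliding window and declares a fault if the fitting residual stays above a threshold for a whole window. Their guarantee [1, Proposition 4.1] is conditional on such a persistent violation and does not say which faults cause one. Some do not: a faulty current proportional to the reciprocal bus voltage is absorbed by the fitted load at that unit.

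The underlying separation of additive from multiplicative signals was studied by van der Ploeg et al. [2]. Their error bounds are inversely proportional to the standard deviation of the regressor, so they degenerate as the voltage becomes constant.

Two recent studies address limits of attribution in other power systems. In [3], disconnections in a data center are separated from workload changes, and the error probability is computed for a linear model whose workload deviations fill a subspace. In [4], the separability of fault classes from a single snapshot is related to the measurement noise. Neither treats a fault that imitates many successive load steps.

In sequential analysis, Lau and Tay [5] consider detection in the presence of a single nuisance change. Square-root laws describe signals that hide below the noise [6, 7], and relative entropy is an established measure of stealthiness in control [8]. The faults considered here are different, since they can be plainly visible while their cause remains undecidable.

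Our design borrows several ideas. Summing currents to cancel line flows is the principle of differential protection. Correlating a residual with a known random input is dynamic watermarking [9], which has been applied to DC microgrids [10] and, with naturally occurring fluctuations, to renewable-rich microgrids [11]. The sequential guarantees use standard exponential supermartingales [12]. We are not aware of an earlier determination of the amplitude needed for discrimination in the model of [1].

### 1.2. Main Contributions

We keep the nonlinear closed-loop dynamics of [1] and allow any network topology. The assumptions are stated in Section 2. They include Gaussian process noise, exact shared measurements, small load excursions with a long dwell time, and constant loads during a fault.

- **A limit for all diagnosis methods.** On every line there is a deterministic fault that no test can reliably distinguish from a load profile. Its amplitude grows as the fourth root of the horizon until it reaches the cube root of the noise level (Theorem 3.1).
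- **Self-excitation of load steps.** A load excursion of size $\Phi$ causes an integrated current imbalance of at least a constant times $\Phi^2$, however slowly it is carried out (Proposition 4.1). This replaces the usual hypothesis of persistent excitation.
- **A sequential test attaining the limit up to logarithmic factors.** The test is valid against simultaneous faults on all lines, including faults that depend on the state (Theorem 4.2). It attains the exact order for short horizons and, under sufficient probing, for all horizons considered.

Section 2 gives the model and the problem. Section 3 constructs the concealed fault, Section 4 develops the test, and Section 5 concludes. The longer proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean or operator norm, $|z|_Q^2=z^\top Qz$, and $[z]$ for the diagonal matrix with diagonal $z$. The all-ones vector is $\mathbf 1$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They depend only on the microgrid, the dwell time $T$, and a design length $h$ that is itself fixed in terms of these. A subscript $\delta$ allows dependence on the error level.

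## 2. Model Description and Problem Statement

### 2.1. DG and Power Line Dynamics

Consider $n$ DG units joined by power lines with incidence matrix $\mathbb B$. Let $V$, $I$ and $v$ collect the bus voltages, filter currents and integrator states, and let $I_h$ be the fault-free part of the line currents. Without actuator faults, the dynamics of [1, Section 2] with Gaussian noise are
$$
\begin{aligned}
\mathsf C\,dV&=\big(I-[w(V)](P^0+q)-\mathbb BI_h-f\big)\,dt-\sigma G_1\,dW,\\
\mathsf L\,dI&=\big(\mathsf K_1V-V+(\mathsf K_2-\mathsf R)I+\mathsf K_3v\big)\,dt+\varepsilon G_2\,dU,\\
\dot v&=V^*-V,\qquad \mathsf L_l\dot I_h=-\mathsf R_lI_h+\mathbb B^\top V .
\end{aligned}\tag{1}
$$
The sans-serif matrices are diagonal and contain the circuit parameters and control gains. The initial load is $P^0$, and $q(t)$ is the unknown deviation from it.

The load characteristic is $w_i(V)=1/V_i$ for $V_i\ge V_i^*/2$. To guarantee global solutions, it is continued below that level as a positive, bounded $C^2$ function of $V_i$ with bounded derivatives. We abbreviate $w=w(V)$ and $w^*=w(V^*)$.

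The aggregate faulty current is $f=\mathbb BI_f$, where $I_f$ is the fault component of the line currents. We call such faults *series faults*. They include every additive fault in the line equation [1, Eq. (2)]. Since the columns of $\mathbb B$ sum to zero,
$$\mathbf 1^\top f=0. \tag{2}$$

**Assumption 2.1 (Noise and measurements).** The pair $(W,U)$ is a standard $2n$-dimensional Brownian motion for a filtration $(\mathcal F_t)$. The matrices $G_1,G_2$ are invertible, with the normalization $|G_1^\top\mathbf 1|=1$. The model is known, and $(V,I,v)$ is measured exactly at all units.

The signal $I_h$ can be computed from $V$, so the state $x=(V,I,v,I_h)$ is available. The second line of (1) then reveals $U$. Ambient noise alone corresponds to $\varepsilon=\sigma$. A larger $\varepsilon$ models random probing of the converter inputs.

### 2.2. Closed-loop Dynamics

Let $E$ be the matrix with $Ex=V$. For invertible $\mathsf K_3$, each constant deviation $p$ has an equilibrium $x^*(p)=x^*(0)+Mp$ with voltage $V^*$. Thus $EM=0$. Let $A(p)$ be the Jacobian of the drift at this equilibrium, and put $A=A(0)$.

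**Assumption 2.2 (Stable operating point).** The matrix $\mathsf K_3$ is invertible, $A$ is Hurwitz, and $x(0)=x^*(0)$.

In particular, $x(0)$ reveals $P^0$. Differentiating the equilibrium condition gives $AM=E^\top\mathsf C^{-1}[w^*]$. The linearized impulse response from $q$ to $w$ is
$$Z(t)=[w^*]^2Ee^{At}AM,\qquad Q:=Z(0)=\mathsf C^{-1}[w^*]^3\succ0 .$$

**Assumption 2.3 (Piecewise-constant loads).** The dwell time $T$ satisfies
$$\rho:=\sum_{j\ge1}\ \sup_{t\ge jT}\big|Q^{-1/2}Z(t)Q^{-1/2}\big|<\tfrac12 .$$
An *admissible load profile* on $[0,H]$ is a deterministic, right-continuous step function $q$ with $|q|\le\bar q$. It vanishes before its first switching instant. Its switching instants $t_1<t_2<\cdots$ lie in $[0,H-T]$ and are at least $T$ apart, network-wide. Here $\bar q$ is a sufficiently small constant that depends only on the microgrid and $T$.

The condition on $\rho$ holds for all large $T$, because $Z$ decays exponentially. We write $q_k=q(t_k)$, $q_0=0$ and $\Delta_k=q_k-q_{k-1}$, and we set $q(t)=0$ for $t<0$.

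**Assumption 2.4 (Small noise).** With $\ell=\sqrt{\log(1/\sigma)}$ and a sufficiently small $c_0\in(0,1]$,
$$\sigma\le e^{-1},\qquad \sigma\le\varepsilon,\qquad H\ge T,\qquad \varepsilon^2\ell^2\le c_0\min\{\sigma,1/H\}.$$

For an admissible profile and $f=0$, let $\bar x$ be the noise-free solution of (1), with voltage $\bar V$. Put $\xi(t)=\bar x(t)-x^*(q(t))$. Let $\Omega$ be the event that every increment of $W$ and $U$ over a subinterval of $[0,H]$ of length at most one has norm at most $C_0\ell$.

**Lemma 2.5 (Fault-free trajectories).** Under Assumptions 2.1–2.4 and with $f=0$, there are constants $\alpha,C_0>0$ such that:

1. $|e^{A(p)s}|\le Ce^{-2\alpha s}$ for $|p|\le\bar q$ and $s\ge0$.
2. $|\xi(t)|\le C\sum_{t_j\le t}e^{-\alpha(t-t_j)}|\Delta_j|$.
3. $\Pr[\Omega^c]\le\sigma^2$. There is a process $\nu$ with $\mathbf E\,\nu(t)^2\le C\varepsilon^2$ such that, on $\Omega$, we have $|x-\bar x|\le\nu\le C\varepsilon\ell$ and $|w_i-w_i^*|\le w_i^*/2$ throughout $[0,H]$.

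*Proof.* See Appendix A. ∎

### 2.3. Problem Statement

We compare two kinds of event.

1. **Load changes.** Here $f=0$ and $q$ is admissible. The amplitude is $\sup_t|q(t)|$.
2. **Line faults.** Here $q=0$ and $I_f$ is any locally bounded, progressively measurable process. The amplitude, in watts, is $\sup_{t\le H}|[V^*]f(t)|$.

A test $\phi$ maps the record $x|_{[0,H]}$ to "load" or "fault". The minimax risk at amplitude $F$ is
$$\mathcal R(F)=\inf_\phi\Big\{\sup_q{\Pr}_q[\phi=\text{fault}]+\sup_f{\Pr}_f[\phi=\text{load}]\Big\},$$
where both suprema range over events of amplitude at least $F$. The *resolution* is the amplitude at which $\mathcal R$ passes from nearly one to nearly zero. We will bracket it between constant multiples of
$$\underline F=\min\Big\{\sigma^{1/2}H^{1/4},\ \Big(\frac{\sigma^2}{\varepsilon}\Big)^{1/3}\Big\}$$
and
$$\overline F=\min\Big\{\sigma^{1/2}H^{1/4}+(\varepsilon+\sigma\ell)H,\ \Big(\frac{\sigma^2(\varepsilon+\sigma\ell)}{\varepsilon^2}\Big)^{1/3}\Big\}.$$
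The two terms of $\underline F$ coincide at the horizon $H_0=\sigma^{2/3}\varepsilon^{-4/3}\ge1$.

## 3. Concealment of Power Line Faults

A line fault can imitate a load increase at one end of the line together with a decrease at the other. Dividing the change into many steps weakens each voltage transient, but it gives the noise more time to expose the difference. The next theorem balances these effects.

**Theorem 3.1 (Lower bound on the resolution).** Let Assumptions 2.1–2.4 hold and let $\delta\in(0,1)$. There is $c_\delta>0$ with the following property. For every line and every $F\in(0,c_\delta\underline F]$, there are an admissible load profile and a deterministic Lipschitz fault current on that line, both of amplitude $F$, whose records have laws within total variation distance $\delta$. Consequently, $\mathcal R(F)\ge1-\delta$.

*Proof.* Let $\mathbf b$ be the column of $\mathbb B$ for the chosen line, and set
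$$N=\min\{\lfloor H/T\rfloor,\lceil H_0\rceil\}\asymp\min\{H,H_0\}.$$
Then $\underline F^4\le C\sigma^2N$ and $N\varepsilon^2\underline F^2\le C\sigma^2$.

Let $s(t)$ rise from zero to $F/|[V^*]\mathbf b|$ in $N$ equal steps at the instants $H-NT,\dots,H-T$. Obtain $\tilde s$ by replacing each step with a ramp that starts at the same instant and has duration $\varsigma=\min\{T,\sigma^2N/\underline F^2\}$. Take
$$q=[V^*]\mathbf b\,s,\qquad f=\mathbf b\,\tilde s .$$
Since $F\le c_\delta\sigma^{1/3}$, the profile is admissible for small $c_\delta$.

At the same state, the currents drawn in the two scenarios differ by the bounded quantity
$$[w]q-f=[q](w-w^*)+\mathbf b(s-\tilde s).$$
It vanishes before $H-NT$. Lemma 2.5 and the boundedness of $w$ give $\mathbf E_q|w-w^*|^2\le C(F^2/N^2+\varepsilon^2)$. Moreover, $\int(s-\tilde s)^2dt\le CF^2\varsigma/N$. By Girsanov's theorem, the relative entropy of the two laws is
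$$
\mathrm{KL}=\frac1{2\sigma^2}\,\mathbf E_q\!\int_0^H\!\big|G_1^{-1}([w]q-f)\big|^2dt
\le C\Big(\frac{F^4}{N\sigma^2}+\frac{N\varepsilon^2F^2}{\sigma^2}+\frac{F^2}{\underline F^2}\Big).\tag{3}
$$
For $c_\delta\le1$ this is at most $Cc_\delta^2$. Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$. The two error probabilities of any test sum to at least one minus that distance [13, Chapter 2]. ∎

**Remark 3.2 (Scope of the lower bound).** Adding independent measurement noise, sampling the record or restricting communication cannot increase the total variation distance. The theorem therefore also applies to distributed and sampled-data schemes such as that of [1].

## 4. Discrimination of Load Changes from Line Faults

We now show that no other fault or load pattern is substantially harder. The test consists of four blocks:

1. a network residual from which all line faults cancel;
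2. a local estimator of the load deviation;
3. a transient statistic, which exploits the first term in (3);
4. a noise statistic, which exploits the second.

Its output is a *certificate* that the loads have changed.

### 4.1. Design of the Network Residual

Define the measurable residual $r$, with $r(0)=0$, by
$$dr=\big(I-[w]P^0-\mathbb BI_h\big)dt-\mathsf C\,dV=([w]q+f)\,dt+\sigma G_1dW .$$
By (2), its sum $S=\mathbf 1^\top r$ satisfies
$$dS=\chi\,dt+\sigma\,dB,\qquad \chi=q^\top w,\tag{4}$$
where $B=\mathbf 1^\top G_1W$ is a standard Brownian motion. Under every line fault, $S=\sigma B$ exactly.

It remains to show that load changes make the imbalance $\chi$ visible. This is not immediate, because the loads may keep $q^\top w^*=0$, move very slowly, and arrange for successive transients to cancel.

Fix $h\le\min\{1,T/5\}$, whose value is chosen in Appendix C, and put $\gamma=e^{-\alpha T}$. With $\bar\chi=q^\top w(\bar V)$, define
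$$\mu_k=\min_{0\le s\le3h}\ \min_{z\in\mathbb R}\int_{t_k+s}^{t_k+s+h}|\bar\chi(t)-z|\,dt,\qquad \pi_k=\sum_{j=0}^k\gamma^{k-j}|q_j| .$$
Thus $\mu_k$ measures the nonconstant part of the imbalance shortly after step $k$, and $\pi_k$ is a fading memory of the load deviation.

**Proposition 4.1 (Self-excitation of load steps).** Let Assumptions 2.2 and 2.3 hold. For every admissible profile, all step indices $1\le a\le b$ and every $\vartheta\ge0$,
$$\sum_{\substack{a\le k\le b\\|\Delta_k|>\vartheta}}\mu_k\ \ge\ c|q_b|^2-C\Phi\big(\pi_{a-1}+(b-a+1)\vartheta\big),\qquad \Phi=\max_{k\le b}|q_k|.\tag{5}$$
In particular, $\int_0^H|\bar\chi|\,dt\ge c\sup_t|q(t)|^2$, with $c$ independent of $H$ and of the number of steps.

*Proof.* See Appendix B. ∎

The mechanism is the following. A step $\Delta_k$ changes the slope of $\bar\chi$ by approximately $q_k^\top Q\Delta_k$. These changes cannot all be small, since their sum is at least $\frac12|q_b|_Q^2$ along any path from $0$ to $q_b$.

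### 4.2. Design of the Load Estimator

Divide time into cells $J_j=[jh,(j+1)h)$. Unit $i$ computes
$$\hat q_{j,i}=\int_{J_j}dr_i\Big/\int_{J_j}w_i\,dt,$$
and we set $\hat q_j=0$ for $j<0$. Under load changes and on $\Omega$, Lemma 2.5 gives
$$|\hat q_j-\tilde q_j|\le\lambda:=C_1\sigma\ell/h \tag{6}$$
for a suitable $C_1$. Here each component of $\tilde q_j$ is a weighted average of the corresponding component of $q$ over $J_j$.

### 4.3. Design of the Transient Statistic

Call cell $j$ *armed* if $|\hat q_{j-2}-\hat q_{j-4}|>2\lambda$. On an armed cell, solve (1) from the measured state $x(jh)$ with $q=\hat q_{j-1}$, $f=0$, $\sigma=0$ and the recorded path of $U$. Let $\hat w$ be the resulting value of $w$. Let $\psi_j$ be the predicted imbalance $\hat\chi=\hat q_{j-1}^\top\hat w$ minus its mean over $J_j$.

Write $\|\cdot\|_j$ for the $L^2(J_j)$ norm, and introduce the tolerance
$$e_j=C_2\lambda\Big(\lambda+|\hat q_{j-1}|+\sup_{J_j}|\hat w-w^*|\Big),$$
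with $C_2$ fixed in Appendix C. Set $\psi=\psi_j$ on armed cells with $\|\psi_j\|_j\ge4e_j$, and $\psi=0$ elsewhere. The transient statistic is
$$\Lambda^{\rm tr}_i=\frac1{\sigma^2}\int_0^{ih}\Big(\psi\,dS-\tfrac12\psi^2dt\Big).$$

### 4.4. Design of the Noise Statistic

Let $\eta_j$ and $Y_j$ be the increments over $J_j$ of $U/\sqrt h$ and $S/(\sigma\sqrt h)$, respectively. Put
$$\kappa=\frac{\varepsilon h^2}{6\sigma},\qquad \Gamma=-G_2^\top\mathsf L^{-1}\mathsf C^{-1}[w^*]^2 .$$
Set $\beta_j=\kappa\Gamma\hat q_{j-1}$ if this vector has norm at most one, and $\beta_j=0$ otherwise. Define
$$X_j=\beta_j^\top\eta_j\sin Y_j+|\beta_j|^2\big(e^{-1/2}-\cos Y_j\big),\qquad \Lambda^{\rm ns}_i=\sum_{j<i}\big(X_j-0.1|\beta_j|^2\big).$$
The first term of $X_j$ tests whether the imbalance follows the known input $U$. The cosine term compensates for the unknown mean of $Y_j$.

**Algorithm 1 (Sequential discrimination at level $\delta$).**

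1. Set $\Lambda=\log(5/\delta)$ and $\Lambda'=10C_*\Lambda$. Here $C_*=\mathbf E[(|\zeta|+5)^2e^{|\zeta|+5}]$ for a standard normal $\zeta$.
2. At the end of each cell, update $\hat q_j$, $\Lambda^{\rm tr}$ and $\Lambda^{\rm ns}$.
3. Issue a certificate as soon as $\Lambda^{\rm tr}\ge\Lambda$ or $\Lambda^{\rm ns}>\Lambda'$.
4. At time $H$, answer "load" if a certificate has been issued, and "fault" otherwise.

### 4.5. Performance Bound

**Theorem 4.2 (Upper bound on the resolution).** For every $\delta\in(0,1)$ there are constants $K_\delta$ and $c_0=c_0(\delta)$ such that, under Assumptions 2.1–2.4, Algorithm 1 has the following properties.

1. **Line faults.** Under any line fault, the probability that a certificate is ever issued is at most $\delta$.
2. **Load changes.** Suppose that $f=0$ and that an admissible profile first satisfies $|q(t)|\ge K_\delta\overline F$ at time $t^*$. Then a certificate is issued by time $t^*+T$ with probability at least $1-\delta$.

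Consequently, $\mathcal R(K_\delta\overline F)\le2\delta$.

*Proof.* See Appendix C. ∎

To compare the two theorems, put $u=H/H_0$ and $\varpi=1+\sigma\ell/\varepsilon$. Then
$$\frac{\overline F}{\underline F}=\frac{\min\{u^{1/4}+\varpi u,\ \varpi^{1/3}\}}{\min\{u^{1/4},1\}}\le2\varpi^{1/2}.$$
The inequality follows by using the first term of the numerator when $u\le\varpi^{-2/3}$ and the second otherwise. Within Assumption 2.4, this has four consequences.

1. **Abrupt events.** For $H\asymp T$, the resolution has exact order $\sigma^{1/2}$. By (6), a load deviation is already visible at order $\sigma\ell$. Discrimination is thus much harder than detection.
2. **Fourth-root growth.** For $\varepsilon=\sigma$ and $H\le\sigma^{-2/3}\ell^{-4/3}$, the resolution has exact order $\sigma^{1/2}H^{1/4}$.
3. **Cube-root saturation.** For $\varepsilon=\sigma$ and $H\ge\sigma^{-2/3}$, the resolution lies between constant multiples of $\sigma^{1/3}$ and $\sigma^{1/3}\log^{1/6}(1/\sigma)$. The fault of Theorem 3.1 then takes about $\sigma^{-2/3}$ steps, each of the size of the noise.
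4. **Random probing.** For $\varepsilon\ge\sigma\ell$, the resolution has exact order $\underline F$ at every horizon considered. Its saturation level improves only as $\varepsilon^{-1/3}$.

**Remark 4.3 (Role of the constant-power nonlinearity).** For constant-current loads, $w$ would be constant. A line fault could then reproduce opposite load steps at its two ends exactly, at every amplitude. The nonlinearity that complicates estimation in [1] is therefore what makes discrimination possible here.

**Remark 4.4 (Applicability range).** Pole-to-ground faults violate (2) and are not covered. If arbitrary leakage currents are allowed, $f=[w]q$ reproduces any load profile exactly, so some restriction is necessary. Also, a certificate shows that the loads have changed, but it does not exclude a concurrent fault.

## 5. Conclusions

For series faults and small, well-separated load steps under Gaussian process noise, we determined the amplitude needed for discrimination up to a logarithmic factor. It grows as the fourth root of the horizon and, within the horizons considered, saturates at the cube root of the ambient noise level. The results are analytical, and their constants have not been optimized or evaluated by simulation. Open questions include (i) whether the logarithmic factor is necessary without probing, and (ii) whether the upper bound persists under measurement noise and uncertain parameters.

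## Appendix A

*Proof of Lemma 2.5.* Choose $\Pi\succ0$ and $\alpha>0$ with $A^\top\Pi+\Pi A\prec-4\alpha\Pi$. By continuity, the Jacobian $\mathcal J(x,p)$ of the drift satisfies the same inequality for $|p|\le\bar q$ and $x$ in a small ball $\mathcal B$ around $x^*(0)$. So do its averages along segments in $\mathcal B$. We may assume that $|w_i-w_i^*|\le w_i^*/2$ on $\mathcal B$, and that $\mathcal B$ contains $x^*(p)$ for $|p|\le\bar q$. This proves part 1.

While $\bar x\in\mathcal B$, the norm $|\xi|_\Pi$ decays at rate $2\alpha$ between switching instants. At $t_k$ it increases by at most $C|\Delta_k|$. This gives part 2 and $|\bar x-x^*(0)|\le C\bar q$. For small $\bar q$, therefore, $\bar x$ never leaves the ball of half the radius.

Assumption 2.4 implies $H\le\sigma^{-2}$. The reflection principle and a union bound give $\Pr[\Omega^c]\le C(H+1)e^{-cC_0^2\ell^2}$, which is at most $\sigma^2$ for large $C_0$.

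Let $\mathcal N$ be the additive noise in the equation for $x$, and put $z(t)=\int_0^te^{-(t-s)}d\mathcal N(s)$. Then $\mathbf E|z|^2\le C\varepsilon^2$. Integration by parts on unit intervals gives $|z|\le C\varepsilon\ell$ on $\Omega$. While $x\in\mathcal B$, the process $y=x-\bar x-z$ satisfies $\dot y=\bar{\mathcal J}y+\bar{\mathcal J}z+z$, where $\bar{\mathcal J}$ is an averaged Jacobian. Hence
$$|x-\bar x|\le\nu(t):=C\Big(|z(t)|+\int_0^te^{-2\alpha(t-s)}|z(s)|\,ds\Big).$$
Since $\varepsilon\ell\le\sqrt{c_0}$, the state cannot leave $\mathcal B$ on $\Omega$ when $c_0$ is small. Part 3 follows. ∎

## Appendix B

*Proof of Proposition 4.1.* Only parts 1 and 2 of Lemma 2.5 are used, and these do not involve the noise. Put
$$A_k=A(q_k),\quad \xi_k=\xi(t_k),\quad \xi_k^-=\xi(t_k^-),\quad C_w=-[w^*]^2E,\quad d_k=\sum_{j=1}^k\gamma^{k-j}|\Delta_j| .$$
For $k\le b$ we have $|\Delta_k|\le d_k$, $d_{k-1}\le d_k/\gamma$ and $d_k\le C\pi_k\le C\Phi$. Until the next switching instant, $|\xi(t_k+s)|\le Ce^{-\alpha s}d_k$.

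Since $A_k-A=E^\top\mathsf C^{-1}[q_k][w^*]^2E$ and $EM=0$, we also have
$$\xi_k=\xi_k^--M\Delta_k,\qquad -C_wA_kM=Q,\qquad |A_k-A_{k-1}|\le C|\Delta_k|.\tag{7}$$

**Step 1: the imbalance after one step.** Define
$$g_k(s)=q_k^\top C_we^{A_ks}\xi_k,\qquad \omega_k=\sup_{s\ge0}e^{\alpha s}|g_k'(s)|,$$
with $g_0=0$. Linearizing at $x^*(q_k)$ leaves a remainder $O(|\xi|^2)$. Variation of constants therefore gives, until the next switching instant,
$$\xi(t_k+s)=e^{A_ks}\xi_k+O(d_k^2),\qquad \bar\chi(t_k+s)=q_k^\top w^*+g_k(s)+O(\Phi d_k^2).\tag{8}$$

By the Cayley–Hamilton theorem, $g_k$ solves the scalar linear differential equation defined by the characteristic polynomial of $A_k$. Consider any solution $g$ of this equation for $A(p)$, with $|p|\le\bar q$, and let $\mathbf g$ be its vector of initial derivatives. The characteristic roots have real parts at most $-2\alpha$, and the coefficients range over a compact set. Hence $\sup_se^{\alpha s}|g'(s)|\le C|\mathbf g|$.

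The quantity $\min_z\int_s^{s+h}|g-z|$ is continuous in $(p,s,\mathbf g)$ and homogeneous in $\mathbf g$. It is positive for $\mathbf g\ne0$, because a decaying analytic function that is constant on an interval vanishes identically. By compactness, it is at least $c|\mathbf g|$ for $0\le s\le3h$. With (8), this gives
$$\omega_k\le C\mu_k+C\Phi d_k^2.\tag{9}$$

**Step 2: small steps.** Let $\tau_k=t_k-t_{k-1}\ge T$, with $\tau_1=T$ and $\xi_0=0$. By (7) and (8),
$$|\xi_k-e^{A_{k-1}\tau_k}\xi_{k-1}|\le C(|\Delta_k|+d_k^2).$$
Lemma 2.5 also yields $|e^{A_ks}-e^{A_{k-1}s}|\le C|\Delta_k|e^{-\alpha s}$. Comparing the factors of $g_k'(s)$ and $g_{k-1}'(s+\tau_k)$ one at a time, we obtain
$$\omega_k\le\gamma\omega_{k-1}+C\Phi(|\Delta_k|+d_k^2).\tag{10}$$

Let $N=b-a+1$, and let $\Sigma$ denote the left side of (5). Apply (9) when $|\Delta_k|>\vartheta$ and (10) otherwise. Sum over $k$, absorb $\gamma\sum\omega_k$ on the left, and use $\omega_{a-1}\le C\Phi d_{a-1}$. The result is
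$$\sum_{k=a-1}^b\omega_k\le C\Sigma+C\Phi\Big(d_{a-1}+N\vartheta+\sum_{k=a}^bd_k^2\Big).\tag{11}$$

**Step 3: the change of slope.** Put $u_k^-=C_wA_{k-1}\xi_k^-$. By (7) and (8),
$$g_k'(0)=q_k^\top(u_k^-+Q\Delta_k)+O(\Phi d_k^2),\qquad g_{k-1}'(\tau_k)=q_{k-1}^\top u_k^-+O(\Phi d_k^2).$$
Between switching instants we also have $\dot\xi=A\xi+O(\Phi|\xi|)$. Variation of constants and Lemma 2.5 then give
$$\xi_k^-=-\sum_{j<k}e^{A(t_k-t_j)}M\Delta_j+O(\Phi d_k),\qquad u_k^-=\sum_{j<k}Z(t_k-t_j)\Delta_j+O(\Phi d_k).$$
Subtracting the two slopes, we conclude that
$$\omega_k+\omega_{k-1}\ge q_k^\top Q\Delta_k+\sum_{j<k}\Delta_k^\top Z(t_k-t_j)\Delta_j-C\Phi d_k^2.\tag{12}$$

**Step 4: summation.** Let $D=\sum_{k=a}^b|\Delta_k|_Q^2$. The first term of (12) telescopes:
$$\sum_{k=a}^bq_k^\top Q\Delta_k=\tfrac12\big(|q_b|_Q^2-|q_{a-1}|_Q^2+D\big).$$
In the double sum, the terms with $j\ge a$ contribute at most $\rho D$ in absolute value. This follows from the Cauchy–Schwarz inequality for each lag $k-j$. The terms with $j<a$ contribute at most $C\Phi d_{a-1}$. Young's convolution inequality gives $\sum_{k=a}^bd_k^2\le C(D+d_{a-1}^2)$.

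Combining (11) and (12), and using $|q_{a-1}|+d_{a-1}\le C\pi_{a-1}$, we find
$$C\Sigma\ge\tfrac12|q_b|_Q^2+\big(\tfrac12-\rho-C\Phi\big)D-C\Phi(\pi_{a-1}+N\vartheta).$$
The coefficient of $D$ is nonnegative once $\bar q$ is small, which proves (5). For the last assertion, take $a=1$, $\vartheta=0$ and an index $b$ that maximizes $|q_b|$. ∎

## Appendix C

We use two standard facts.

- *Ville's inequality* [12]. A nonnegative supermartingale starting at one ever reaches $e^\Lambda$ with probability at most $e^{-\Lambda}=\delta/5$.
- *Stein's identity* [14]. If $\eta$ is a standard normal vector and $g$ is $C^1$ with bounded gradient, then $\mathbf E[\eta g(\eta)]=\mathbf E\nabla g(\eta)$.

*Proof of Theorem 4.2.* The constants are chosen in the order $h$, $\bar q$, $K_\delta$, $c_0$. Put $F=K_\delta\overline F$, with $K_\delta\ge1$. Assumption 2.4 gives
$$\sigma\le c_0,\qquad \varepsilon\ell\le\sqrt{c_0\sigma},\qquad \overline F\ge c\sqrt\sigma,\qquad (\varepsilon\overline F/\sigma)^3\le\varepsilon^2/\sigma+\varepsilon\ell\le2\sqrt{c_0}.$$
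The final choice of $c_0$ therefore makes $F$, $\varepsilon\ell$ and $\varepsilon F/\sigma$ as small as needed. It also ensures $\lambda+\varepsilon\ell\le F$ and $\sigma^2\le\delta/5$.

**Step 1: concentration, and proof of part 1.** Let $\mathbf E_j$ denote expectation given $\mathcal F_{jh}$, and put $\bar X_j=\mathbf E_jX_j$. The vector $\beta_j$ is $\mathcal F_{jh}$-measurable and has norm at most one. Hence $|X_j-\bar X_j|\le|\beta_j|(|\zeta_j|+5)$, where $\zeta_j$ is conditionally standard normal. The inequality $e^y\le1+y+y^2e^{|y|}$ gives
$$\mathbf E_je^{s(X_j-\bar X_j)}\le e^{C_*s^2|\beta_j|^2},\qquad |s|\le1 .$$
Apply Ville's inequality with $s=\pm1/(10C_*)$. In either scenario, with probability at least $1-2\delta/5$,
$$\Big|\sum_{j<i}(X_j-\bar X_j)\Big|\le0.1\sum_{j<i}|\beta_j|^2+\Lambda'\quad\text{for all }i.\tag{13}$$

Under a line fault, (4) shows that $(\eta_j,Y_j)$ is standard normal and independent of $\mathcal F_{jh}$. Thus $\bar X_j=0$, and (13) keeps $\Lambda^{\rm ns}$ at or below $\Lambda'$.

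Next, enlarge $\mathcal F_t$ by the entire path of $U$. The process $B$ remains a Brownian motion, and the restriction of $\psi$ to $J_j$ is now known at time $jh$. Put
$$\mathcal M_i=\sigma^{-1}\int_0^{ih}\psi\,dB,\qquad \mathcal I_i=\sigma^{-2}\int_0^{ih}\psi^2dt .$$
In either scenario, $\exp(s\mathcal M_i-s^2\mathcal I_i/2)$ is a martingale for every real $s$. Under a line fault, $\Lambda_i^{\rm tr}=\mathcal M_i-\mathcal I_i/2$, so it reaches $\Lambda$ with probability at most $\delta/5$. This proves part 1.

Taking $s=-1/4$ shows that, with probability at least $1-\delta/5$,
$$\mathcal M_i\ge-\mathcal I_i/8-4\Lambda\quad\text{for all }i.\tag{14}$$

From now on, consider the load scenario. Let $b$ be the first index with $|q_b|\ge F$, so that $t^*=t_b$. Put $\Phi=|q_b|$ and $\mathcal E=\sum_{k<b}|q_k|^2$. We work on the intersection of $\Omega$, (13) and (14).

**Step 2: the noise statistic detects a large $\mathcal E$.** In this step, $c$ and $C$ do not depend on $h$. Consider a cell that ends by time $t_b$. On it, write
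$$U(jh+s)=U(jh)+s\eta_j/\sqrt h+\text{a Brownian bridge}.$$
The bridge is independent of $\eta_j$. For fixed past, $W$ and bridge, the state is a $C^1$ function of $\eta_j$. Its derivative $\Xi$ solves
$$\dot\Xi=\mathcal J\Xi+\varepsilon h^{-1/2}E_2,\qquad \Xi(0)=0,$$
where $E_2$ has the block $\mathsf L^{-1}G_2$ in the filter-current rows and is zero elsewhere.

The Jacobian is globally bounded, $EE_2=0$, and $E\mathcal JE_2=\mathsf C^{-1}\mathsf L^{-1}G_2$. Two integrations give
$$E\Xi(s)=\tfrac12\varepsilon h^{-1/2}s^2\big(\mathsf C^{-1}\mathsf L^{-1}G_2+O(h)\big).$$
By (4), the gradient of $Y_j$ with respect to $\eta_j$ is therefore
$$\nabla Y_j=\kappa\int_0^h\frac{3s^2}{h^3}\Big(\Gamma+O\big(h+|V(jh+s)-V^*|\big)\Big)q(jh+s)\,ds.\tag{15}$$

On $\Omega$ we have $|x(jh)-x^*(0)|\le C(F+\varepsilon\ell)$. Gronwall's inequality then gives $\mathbf E_j\sup_{J_j}|V-V^*|\le C(F+\varepsilon\ell)\le h$. For small $c_0$, (6) also gives $|\kappa\Gamma\hat q_{j-1}|\le1$, so $\beta_j=\kappa\Gamma\hat q_{j-1}$.

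Stein's identity gives
$$\bar X_j=e^{-1/2}|\beta_j|^2+\mathbf E_j\big[\cos Y_j\,\beta_j^\top(\nabla Y_j-\beta_j)\big].$$
Put $\varrho_j=\mathbf E_j|\nabla Y_j-\beta_j|$. Since $e^{-1/2}>0.6$,
$$\bar X_j-0.2|\beta_j|^2\ge0.4|\beta_j|^2-|\beta_j|\varrho_j\ge0.2|\beta_j|^2-1.25\varrho_j^2.\tag{16}$$

Let $p_j=\sup_{J_{j-1}\cup J_j}|q|$, and call $j$ *clean* if $q$ is constant on $J_{j-1}\cup J_j$. By (6), (15) and the invertibility of $\Gamma$, a clean cell satisfies
$$|\beta_j|^2\ge c\kappa^2p_j^2-C\kappa^2\lambda^2,\qquad \varrho_j\le C\kappa(hp_j+\lambda).$$
Every other cell satisfies $\varrho_j\le C\kappa(p_j+\lambda)$.

Each value $q_k$ with $1\le k<b$ is held on at least $T/h-3$ clean cells. Each instant $t_k$ with $k<b$ spoils at most two cells, on which $p_j^2\le|q_{k-1}|^2+|q_k|^2$. For $h$ with $Ch^2<c$, the sum of (16) over all cells ending by $t_b$ is therefore at least
$$\kappa^2\big[(c-Ch^2)(T/h-3)-4C\big]\mathcal E-C\kappa^2\lambda^2H/h .$$
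Fix $h$ so small that the bracket is at least one. The last term is a constant times $\varepsilon^2\ell^2H\le c_0$, so it is at most one for small $c_0$.

By (13), the noise statistic reaches at least $\kappa^2\mathcal E-1-\Lambda'$ by time $t_b$. A certificate is therefore issued unless
$$\mathcal E\le(2\Lambda'+1)/\kappa^2\le C_\delta\sigma^2/\varepsilon^2.\tag{17}$$

**Step 3: accuracy of the predicted transients.** Suppose that cell $j$ is armed. By (6), a switching instant lies in $((j-4)h,(j-1)h)$. Since $T\ge5h$, the load has a constant value $p$ on $J_{j-1}\cup J_j$, and $|\hat q_{j-1}-p|\le\lambda$. Gronwall's inequality gives $|w-\hat w|\le C\lambda$ on $J_j$. Now
$$\chi-\hat\chi=(p-\hat q_{j-1})^\top w^*+(p-\hat q_{j-1})^\top(\hat w-w^*)+p^\top(w-\hat w).$$
The first term is constant. We can thus fix $C_2$ so that $\chi-\hat\chi$ is within $L^2(J_j)$ distance $e_j$ of a constant.

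Since $\psi_j$ has zero mean, every cell satisfies $\int_{J_j}\psi\chi\,dt\ge\frac34\|\psi\|_j^2$. With (14), this gives
$$\Lambda_i^{\rm tr}\ge\mathcal I_i/4+\mathcal M_i\ge\mathcal I_i/8-4\Lambda.\tag{18}$$

For $k\le b$, let $j(k)$ be the index of the third cell after the one containing $t_k$. These cells are distinct and deterministic. Each starts at most $3h$ after $t_k$ and ends before $t_k+T$.

If $|\Delta_k|>4\lambda$, then (6) shows that $j=j(k)$ is armed. On that cell, Lemma 2.5 gives $e_j\le C\lambda\Phi$ and $|\chi-\bar\chi|\le C\Phi\nu$. Also $\|\psi\|_j\ge\|\psi_j\|_j-4e_j$, whether or not the prediction is retained. It follows that
$$\|\psi\|_j\ge\min_z\|\chi-z\|_j-5e_j\ge h^{-1/2}\mu_k-C\Phi\Big(\lambda+\int_{J_j}\nu\,dt\Big).\tag{19}$$

**Step 4: the transient statistic detects the remaining profiles.** Assume (17). For a small constant $\theta>0$, let $a\le b$ be the largest positive index with $\pi_{a-1}\le\theta F$. It exists because $\pi_0=0$. Put $N=b-a+1$.

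We have $\pi_k>\theta F$ for $a\le k<b$, while $\sum_{k<b}\pi_k^2\le(1-\gamma)^{-2}\mathcal E$. Together with (17), $\varepsilon F\le\sigma$ and $N\le H/T$, this yields
$$N\le C_\delta\,\theta^{-2}N_*,\qquad N_*=\min\Big\{H,\ \frac{\sigma^2}{\varepsilon^2\overline F^2}\Big\}.$$
Whichever term attains the minimum in the definition of $\overline F$, we have
$$(\varepsilon+\sigma\ell)N_*\le\overline F,\qquad \sigma^2N_*\le\overline F^4.\tag{20}$$

The indices $a$ and $b$ are deterministic. By Markov's inequality, with probability at least $1-\delta/5$,
$$\sum_{k=a}^b\int_{J_{j(k)}}\nu\,dt\le C_\delta N\varepsilon .$$
On this event, sum (19) and apply Proposition 4.1 with $\vartheta=4\lambda$. Using (20), we obtain
$$\sum_{k=a}^b\|\psi\|_{j(k)}\ge c\Phi^2-C\theta\Phi F-C_\delta\theta^{-2}\Phi\overline F .$$
Recall that $\Phi\ge F=K_\delta\overline F$. Choose $\theta$ small and then $K_\delta$ large, so that the right side is at least $c\Phi^2/2$.

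At the end of cell $j(b)$, the Cauchy–Schwarz inequality and (20) give
$$\mathcal I\ge\frac{c^2\Phi^4}{4N\sigma^2}\ge\frac{\theta^2K_\delta^4}{C_\delta}\ge40\Lambda,$$
after increasing $K_\delta$ if necessary. By (18), a certificate is issued by time $t_b+T$.

The discarded events are $\Omega^c$, the failures of (13) and (14), and the failure of the Markov bound. Their probabilities sum to at most $\delta/5+2\delta/5+\delta/5+\delta/5=\delta$. ∎
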